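# Exponential worst-case cost of directional direct search with variable number sample path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Zhang and Dong proposed a direct search that uses one common sample within each iteration and changes the sample size only after a failure. We determine its worst-case expected number of iterations before the step-length falls below $\varepsilon$. We assume coordinate directions, complete polling, step halving, independent samples in different iterations, smooth sample paths and bounded variance. With simple decrease and no expansion, the gradient tends to zero along a subsequence whenever the iterates are bounded. However, the worst-case cost in a fixed box of $\mathbb R^p$, $p\ge2$, is $\exp(\Theta(\varepsilon^{-p}))$, against $O(\varepsilon^{-p})$ with exact values, and the lower bound holds for every choice of sample sizes. The cost can be doubly exponential in $p$ even if all sample paths are strongly convex with condition number close to one. With forcing function $ct^q$, step doubling, sample sizes $\beta\Delta_k^{-2}\log k$ and $p\ge3$, the cost is $O(\varepsilon^{-2})$ for $q=2$ and $\exp(\Theta(\varepsilon^{4-2q}))$ for every $q>2$.

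**Keywords:** Directional direct search; Sampling scheme; Common random numbers; Lower bound

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^p}\ F(x):=\mathbb E[f(x,\xi)]\tag{1}$$
when only sampled values of $f$ are available. The generalized directional direct search (GDDS) of Hao, Zhang and Dong [9] compares the current point with its candidates on one common sample. It accepts a candidate that lowers the sample average by more than $\rho(\Delta_k)$, where $\Delta_k$ is the step-length. The sample size is kept after a success and reset to about $\beta_k\Delta_k^{-2}\log k$ after a failure.

The convergence results in [9] are stated for strictly positive forcing functions with $\rho(t)=o(t)$, and they give no rate. Simple decrease, $\rho\equiv0$, is excluded on numerical evidence. Two improvements are therefore natural: to admit simple decrease, and to add a rate. We determine how far each can go for coordinate search with complete polling, step halving and independent samples, under the smoothness and variance assumptions of [9].

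* Simple decrease without expansion can be admitted if the iterates are bounded (Theorem 1). For $p\ge2$, the price is $\exp(\Theta(\varepsilon^{-p}))$ iterations in a fixed box, and no sampling scheme reduces it (Theorem 3).
* For $\rho(t)=ct^q$ with $q\ge2$, step doubling, $p\ge3$ and the polylogarithmic $\beta_k$ used in [9], a polynomial bound holds if and only if $q=2$. For $q>2$ we find the exact order of the exponent (Theorems 2 and 4).
* Without expansion, and for $p\ge3$, keeping the sample size after successes can prevent convergence for any forcing function (Theorem 5).

Section 2 discusses earlier work and Section 3 fixes the algorithm. Section 4 gives the upper bounds and Section 5 the matching examples. The proofs are in the appendix.

## 2. Literature review

Variable-sample methods were analyzed by Homem-de-Mello [10], and were combined with direct search by Kim and Zhang [13] and Chen and Kelley [3]. With exact values, simple decrease converges because a bounded part of a mesh is finite [14, 17]. Sufficient decrease with $\rho(t)=ct^q$ has polynomial complexity for every $q>1$ [18].

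One line of stochastic work ties the accuracy of the estimates to the forcing term and obtains polynomial bounds [4, 5]. With common random numbers, Rinaldi, Vicente and Zeffiro [16] show that $O(\Delta_k^{2-2q})$ observations per iteration suffice for $q\in(1,2]$, under a moment condition on the noise increments. Trust-region methods with common random numbers reach a total of $\tilde O(\varepsilon^{-4})$ evaluations [6, 8]. These are upper bounds, and they do not cover simple decrease. Our proof of Theorem 2 uses the potential function of [5, 16].

A second line concerns failure. Audet [2] gives deterministic examples for pattern search. Huang and Zhang [12] prove non-convergence when too few random directions are polled. We know of no earlier exponential lower bound caused by redrawing a common sample.

Our examples borrow three ideas: long-path landscapes [11], long induced cycles in the cube [1, 7], and the noise-driven ratchet of statistical physics [15]. A long path alone costs only its length. Here resampling makes the cost exponential in that length.

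## 3. Algorithm

### 3.1. Directional direct search

Let $x_0=0$, $\Delta_0=1$, $\mathcal D=\{\pm e_1,\dots,\pm e_p\}$, $\phi\in\{1,2\}$ and $\rho\ge0$.

**Algorithm 1 (GDDS).** For $k=0,1,2,\dots$

* **Step 1.** Draw $N_k$ observations of $\xi$, independent of each other and of the past. Let $F_k$ be the average of the corresponding functions $f(\cdot,\xi)$.
* **Step 2.** Let $d_k$ minimize $F_k(x_k+\Delta_kd)$ over $\mathcal D$, with ties broken in a fixed order.
  * If $F_k(x_k+\Delta_kd_k)<F_k(x_k)-\rho(\Delta_k)$ (*success*), set $x_{k+1}=x_k+\Delta_kd_k$ and $\Delta_{k+1}=\phi\Delta_k$.
  * Otherwise (*failure*), set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$.
* **Step 3.** Choose $N_{k+1}$.

The experiments in [9] use these directions and this contraction, with either $(\rho\equiv0,\ \phi=1)$ or $(\rho(t)=t^2/2,\ \phi=2)$. That paper evaluates all candidates but leaves open which successful one is taken. We take the best.

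Throughout, $\varepsilon=2^{-m}$ with $m\ge0$ an integer, and
$$T(\varepsilon)=\min\{k:\Delta_k<\varepsilon\},\qquad \tau_R=\min\{k:x_k\notin[-R,R]^p\}.$$
Thus $T(\varepsilon)$ is the stopping time of [9] for tolerance $\varepsilon$. Our upper bounds concern this time. Our lower bounds also keep the true gradient large.

### 3.2. Sampling scheme

A *sampling scheme* is any rule that chooses $N_k\ge1$ from the history before iteration $k$, with $N_0$ fixed. It is *frozen* if $N_{k+1}=N_k$ after every success. The scheme proposed in [9] is the frozen one that sets
$$N_{k+1}=\max\{N_0,\lceil b_{k+1}/\Delta_{k+1}^2\rceil\},\qquad b_k:=\beta_k\log k,\tag{2}$$
after a failure. We take $\beta_k$ positive and nondecreasing, and define
$$K(s)=\min\{k\ge2:b_k\ge s\}.$$

## 4. Convergence analysis

**Assumption 1.** For almost every $\xi$, $f(\cdot,\xi)$ has an $M$-Lipschitz gradient.

**Assumption 2.** $F_*:=\inf F>-\infty$, and $\operatorname{var}f(x,\xi)\le\sigma^2$ for all $x$.

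Here $M,\sigma>0$. In all our examples $f-F$ is bounded, so the domination condition of [9] also holds.

Write $\mathbb E_k$ for expectation given the history before iteration $k$, and put
$$\mathcal E_k=\max_{d\in\mathcal D}\big|(F_k-F)(x_k+\Delta_kd)-(F_k-F)(x_k)\big|.$$

**Lemma 1.** *Under Assumptions 1 and 2, $\nabla F$ is $M$-Lipschitz and*
$$\mathbb E_k\mathcal E_k^2\le \frac{8p}{N_k}\min\{\sigma^2,\,4M\sigma\Delta_k^2\}.$$

The deterministic mesh argument fails under resampling, since the iterates may revisit a point. The next result replaces it.

**Proposition 1.** *Let $V$ have $n$ elements, and let $\pi:V\to V\cup\{\dagger\}$ be a random map. Suppose that each $\pi(v)$ has at most $\ell$ possible values, and that almost surely every orbit of $\pi$ reaches $\dagger$. For independent copies $\pi_1,\pi_2,\dots$, the chain $X_j=\pi_j(X_{j-1})$ reaches $\dagger$ in expected time at most $n\ell^n$ from any start.*

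**Theorem 1.** *Let $\rho\equiv0$ and $\phi=1$.*

*(i) For every frozen scheme and every $R\ge1$,*
$$\mathbb E\min\{T(\varepsilon),\tau_R\}\le2(4p+2)^{(3R/\varepsilon)^p}.$$

*(ii) Under Assumptions 1 and 2 and scheme (2), almost surely on the event that $\{x_k\}$ is bounded, $\Delta_k\to0$ and $\liminf_k\|\nabla F(x_k)\|=0$.*

So strict positivity of $\rho$ is not needed for bounded iterates. This agrees with the data in [9, Section 5.3], where simple decrease stalls only in the runs that give each candidate its own sample.

Boundedness cannot be dropped. For $f=(x_1-\frac13)^2+\xi\arctan x_2$ with $\xi$ uniform on $[-1,1]$, every iteration succeeds and $x_1$ stays at $0$.

**Theorem 2.** *Let $\rho(t)=ct^q$ with $c>0$ and $q\ge2$, and let $\phi=2$. Under Assumptions 1 and 2 and scheme (2),*
$$\mathbb E\,T(\varepsilon)\le C_1\varepsilon^{-q}K(C_2\varepsilon^{4-2q}),$$
*where $C_1,C_2$ depend only on $p,c,q,M,\sigma$ and an upper bound on $F(0)-F_*$.*

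For $q=2$ the last factor is constant. For $q>2$ it is the time that $b_k$ needs to push the noise below the forcing term.

## 5. Worst-case study

Both constructions use the bump $\chi(y)=\max\{0,1-4\|y\|^2\}^3$. It is $C^2$ and vanishes for $\|y\|\ge\frac12$. In every dimension it satisfies $\chi(0)=1$, $\nabla\chi(0)=0$ and $\|\nabla^2\chi\|\le24$.

### 5.1. Simple decrease

An *arm with $n$ loops* is a path $v_0,\dots,v_l$ with $n$ disjoint triples $(v_i,v_{i+1},v_{i+2})$, none containing $v_0$ or $v_l$. In each triple, $v_i$ and $v_{i+2}$ are also joined by a *detour*, a path through five new vertices.

Rank the vertices $0,1,2,\dots$ along the path. Each detour is inserted, in its order from $v_i$ to $v_{i+2}$, between $v_{i+1}$ and $v_{i+2}$.

A *necklace* consists of two such arms glued at the centre $v_0$. Its *height* $h$ is the rank on one arm and minus the rank on the other. Every vertex except the two ends has both a higher and a lower neighbour.

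**Lemma 2.** *Start a walk at the centre, and move at each step to the highest or the lowest neighbour with probability $\frac12$ each. The probability of reaching an end within $2^n$ steps is at most $(2/3)^n$.*

The reason is that the walk enters a loop by the long side when it moves outward, and by the short side when it moves inward.

Let $\Gamma\subset\mathbb Z^p$ be a necklace centred at $0$. Call it *admissible* if its edges are exactly its pairs of points at distance one, and it contains no point $\pm2^je_i$ with $j\ge1$. Let $G$ be differentiable with $G(\varepsilon z)\ge G(0)$ for all $z\in\mathbb Z^p$, with equality on $\Gamma$. For $\eta>0$, $H=\max|h|$ and $\xi$ uniform on $[-1,1]$, define
$$f(x,\xi)=G(x)-\eta\varepsilon^2\sum_{v\in\Gamma}\Big(1+\frac{\xi h(v)}{2H}\Big)\chi(x/\varepsilon-v).\tag{3}$$

**Proposition 2.** *Let $\Gamma$ be admissible, $\rho\equiv0$ and $\phi=1$. Under every sampling scheme, the iterates for (3) lie in $\varepsilon\Gamma$ up to time $T(\varepsilon)$, and*
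$$P\big(T(\varepsilon)>2^n\big)\ge1-(2/3)^n.\tag{4}$$
*Moreover, $\|\nabla^2(f-G)\|\le36\eta$, $|f-F|\le\eta/2$, and $\nabla F=\nabla G$ on $\varepsilon\mathbb Z^p$.*

Only the sign of the sample mean drives the iterates, so larger samples do not help.

**Theorem 3.** *Let $\rho\equiv0$ and $\phi=1$.*

*(i) Let $p\ge2$, $M,\sigma>0$, $R\ge20\varepsilon$ and $n=\lfloor R/(10\varepsilon)\rfloor^p-1$. There is a problem satisfying Assumptions 1 and 2, with bounded level sets, for which (4) holds under every sampling scheme. For $k\le T(\varepsilon)$ its iterates lie in $[-R,R]^p$ and satisfy*
$$\|\nabla F(x_k)\|\ge6\varepsilon\min\{M/80,\sigma\}.$$

*(ii) There is an absolute constant $\lambda>0$ such that the following holds for all large $p$ and all $\delta\in(0,1)$. Some problem satisfying Assumptions 1 and 2, with*
$$(1-\delta)I\preceq\nabla^2f(x,\xi)\preceq(1+\delta)I\quad\text{for all }x,\xi,$$
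*obeys (4) with $n\ge\lambda2^p$ under every sampling scheme. For $k\le T(\varepsilon)$ its iterates satisfy $\|\nabla F(x_k)\|=\varepsilon\sqrt p/2$.*

### 5.2. Sufficient decrease

Let $p\ge3$. For $j\ge0$, *segment* $j$ is the set of $(u,w)\in\mathbb Z^2$ with $50j\le u\le50(j+1)$ and $w=j\bmod2$. On it put $s(u,w)=u-50j$. Let $\Sigma$ be the union of the segments. The end of segment $j$ is adjacent to the start of segment $j+1$, and we call this edge a *rung*.

Take positive parameters $r,\omega,a$ and an absolute constant $B\ge2$, to be fixed in the proof. Let $\Lambda$ be the $C^1$ function that equals $t$ for $t\ge-Br$, has second derivative $1$ on $(-Br-1,-Br)$, and is constant further left. Define
$$\begin{aligned}F(x)={}&\Lambda\Big(\frac r\varepsilon\big(2x_1-\tfrac32x_3\big)\Big)+\omega x_2(x_2-\varepsilon)+\omega\varepsilon^2\sin\frac{2\pi x_1}\varepsilon\\&-\sum_{(u,w)\in\Sigma}\big(\omega\varepsilon^2+4r\,s(u,w)\big)\,\chi\Big(\frac{x_1}\varepsilon-u,\frac{x_2}\varepsilon-w\Big),\end{aligned}\tag{5}$$
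and let $f(x,\xi)=F(x)+\xi\sin x_2$ with $\xi$ uniform on $[-a,a]$.

Where $\Lambda$ is linear, the move $\varepsilon e_3$ lowers $F$ by $\frac32r$, which prevents a failure at step-length $\varepsilon$. The noise lifts the iterate over the rungs faster than these moves bring it down.

**Theorem 4.** *Let $p\ge3$, $\phi=2$ and $\rho(t)=ct^q$ with $c>0$ and $q>2$, and use scheme (2). Given $M,\sigma>0$, there are $c_1,c_2,\varepsilon_0>0$ with the following property. For each $\varepsilon\le\varepsilon_0$ there is a problem satisfying Assumptions 1 and 2 and $F(0)-F_*\le1$ such that, with probability at least $3/4$,*
$$\Delta_k\ge\varepsilon\quad\text{and}\quad\|\nabla F(x_k)\|\ge c_1\varepsilon\qquad\text{for all }k<K(c_2\varepsilon^{4-2q}).$$

**Theorem 5.** *Let $p\ge3$ and $\phi=1$. For every $\rho$ and every frozen scheme, there is a problem satisfying Assumptions 1 and 2 for some $M,\sigma$ on which, with probability at least $7/8$, every iteration succeeds and $\inf_k\|\nabla F(x_k)\|>0$.*

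Propositions 2 and 4 of [9] are stated for sample sizes that follow their formula at every iteration. Theorem 5 shows that they do not extend to the frozen scheme (2) when $\phi=1$, a value allowed in [9].

### 5.3. Comparative analysis

Let $\beta_k=\beta(1+\log^\nu k)$ with $\nu\ge0$. The experiments in [9] use $\nu=0.1$, and $\nu=0$ gives constant $\beta_k$. Then $\log K(s)=\Theta(s^{1/(1+\nu)})$.

Table 1 collects the results, with $p$ and the other parameters fixed. Its first two rows count iterations up to $\min\{T(\varepsilon),\tau_R\}$.

**Table 1.** Worst-case expected number of iterations.

| Forcing function, expansion | Sampling | Cost |
|---|---|---|
| $\rho\equiv0$, $\phi=1$ | exact values, or frozen and cumulative | $O(\varepsilon^{-p})$ |
| $\rho\equiv0$, $\phi=1$, $p\ge2$ | any frozen scheme | $\exp\Theta(\varepsilon^{-p})$ |
| $ct^2$, $\phi=2$ | scheme (2) | $O(\varepsilon^{-2})$ |
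| $ct^q$, $q>2$, $\phi=2$, $p\ge3$ | scheme (2) | $\exp\Theta(\varepsilon^{-(2q-4)/(1+\nu)})$ |

In the first row, *cumulative* means that $F_k$ uses the first $N_k$ terms of a single sequence of observations, a variant also tested in [9]. The function then stays fixed between failures, so no mesh point is revisited at a given step-length. Under simple decrease, the cumulative and independent variants are therefore exponentially far apart.

## 6. Conclusion

In the setting studied here, the convergence theory of GDDS extends to simple decrease for bounded iterates. Polynomial rates are impossible for simple decrease and, under scheme (2) with polylogarithmic $\beta_k$, for forcing exponents $q>2$. In both cases the upper and lower bounds agree up to constants in the exponent.

The hard instances depend on $\varepsilon$, and those of Theorem 3 use exact ties of $F$ on the mesh. We have not treated other polling rules, or $p\le2$ in Theorem 4. It also remains open whether simple decrease can be exponentially slow in $1/\varepsilon$ for convex sample paths in fixed dimension.

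## Appendix A. Proofs

### A.1. Proof of Lemma 1

The functions $\frac M2\|x\|^2\pm f(x,\xi)$ are convex, hence so are $\frac M2\|x\|^2\pm F(x)$. Thus $F$ has an $M$-Lipschitz gradient.

Put $g=f-F$ and, for a unit vector $d$, let $D_t=(g(x+td,\xi)-g(x,\xi))/t$. Then
$$\|D_t\|_{L^2}\le2\sigma/t,\qquad|D_t-\nabla g(x,\xi)^\top d|\le Mt.$$
Let $t_0=\sqrt{\sigma/M}$. For $t\ge t_0$ we get $\|D_t\|_{L^2}\le2\sqrt{M\sigma}$. For $t<t_0$ we get $\|D_t\|_{L^2}\le\|D_{t_0}\|_{L^2}+2Mt_0\le4\sqrt{M\sigma}$.

So the centred variable $tD_t$ has variance at most $\min\{4\sigma^2,16M\sigma t^2\}$. Average over $N_k$ observations and sum over the $2p$ directions. ∎

### A.2. Proof of Proposition 1

Let $\mu(v,v')=P(\pi(v)=v')$ be the transition probabilities of the chain, and let $Q(\pi)=\prod_{v\in V}\mu(v,\pi(v))$. The expectation of $-\log Q(\pi)$ is the sum of the entropies of the variables $\pi(v)$, so it is at most $n\log\ell$.

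Hence some map $\pi^*$ of positive probability has $Q(\pi^*)\ge\ell^{-n}$. Its orbit from any $v$ reaches $\dagger$ through distinct elements, in at most $n$ steps. The chain follows this orbit with probability at least $Q(\pi^*)$. Each block of $n$ steps therefore reaches $\dagger$ with conditional probability at least $\ell^{-n}$. ∎

### A.3. Proof of Theorem 1

(i) While $\Delta_k=2^{-j}$, the sample size is constant and $x_k\in2^{-j}\mathbb Z^p$. The box contains at most $n_j=(3R2^j)^p$ such points.

A sample defines a map $\pi$ on these points. It sends each point to the next iterate, or to $\dagger$ if the iteration fails or leaves the box. The sample average strictly decreases along orbits, so they all reach $\dagger$.

Given the history at the start of this stage, Proposition 1 applies with $\ell=2p+1$. The stage has expected length at most $n_j(2p+1)^{n_j}\le(4p+2)^{n_j}$. The last bound at least doubles with $j$, and summing over $0\le j\le m$ proves (i).

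(ii) Applying (i) for all integers $R$ and $m$ shows that $\Delta_k\to0$ almost surely on the event of boundedness.

If $\Delta_k\le\frac14$, at least two failures have occurred, so $N_k\ge b_2/\Delta_k^2$. Lemma 1 then gives $\mathbb E_k\mathcal E_k^2\le A^2\Delta_k^4$, where $A^2=32pM\sigma/b_2$.

Fix $\gamma>0$ and an integer $k_0$. Let $S$ be the first $k\ge k_0$ at which
$$\|\nabla F(x_k)\|_\infty<\gamma\qquad\text{or}\qquad\Delta_k>\min\{1/4,\ \gamma/M,\ \gamma/(8A)\}.$$
For $k_0\le k<S$, some $d\in\mathcal D$ satisfies $F(x_k+\Delta_kd)-F(x_k)\le-\gamma\Delta_k/2$. A failure thus requires $\mathcal E_k\ge\gamma\Delta_k/2$, which has conditional probability at most $4A^2\Delta_k^2/\gamma^2$.

Since the best candidate is taken, both outcomes satisfy
$$F(x_{k+1})-F(x_k)\le-\gamma\Delta_k/2+2\mathcal E_k.$$
The right side has conditional expectation at most $-\gamma\Delta_k/4$. As $F\ge F_*$ and $x_{k_0}$ takes finitely many values, $\mathbb E\sum_{k_0\le k<S}\Delta_k<\infty$. The expected number of failures in $[k_0,S)$ is therefore finite.

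Consequently $P(S=\infty,\ \Delta_k\to0)=0$. A union over rational $\gamma$ and all $k_0$ completes the proof. ∎

### A.4. Proof of Theorem 2

Put $\gamma=2^{-q-2}$ and $\Phi_k=F(x_k)-F_*+2\gamma\rho(\Delta_k)$. A success changes $\Phi_k$ by at most $-\rho(\Delta_k)/2+\mathcal E_k$. A failure changes it by at most $-\gamma\rho(\Delta_k)$. In both cases
$$\Phi_{k+1}-\Phi_k\le-\gamma\rho(\Delta_k)+\mathcal E_k.$$
By Lemma 1, $\mathbb E_k\mathcal E_k\le A:=\sqrt{8p}\,\sigma$. Choose an integer $J\ge0$ with $\gamma\rho(2^J)\ge2A$, and set
$$C_2=128pM\sigma/(\gamma c)^2,\qquad K=K(C_2\varepsilon^{4-2q}),\qquad k_1=2K+J.$$

We claim that $\mathbb E_k\mathcal E_k\le\gamma\rho(\Delta_k)/2$ for $k_1\le k<T(\varepsilon)$. This is immediate if $\Delta_k\ge2^J$.

Otherwise, let $k'\le k$ be the index following the last failure, with $k'=0$ if there was none. Then $2^J>\Delta_k=2^{k-k'}\Delta_{k'}\ge2^{k-2k'}$, so $k'\ge K$. Hence $N_k=N_{k'}\ge b_K/\Delta_k^2$. Lemma 1 and $\Delta_k\ge\varepsilon$ give
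$$\mathbb E_k\mathcal E_k\le\sqrt{32pM\sigma/b_K}\,\Delta_k^2\le\tfrac12\gamma c\,\varepsilon^{q-2}\Delta_k^2\le\tfrac12\gamma\rho(\Delta_k).$$

For every $k<T(\varepsilon)$ we therefore have
$$\mathbb E_k[\Phi_{k+1}-\Phi_k]\le-\gamma\rho(\varepsilon)/2+A\mathbf 1_{\{k<k_1\}}.$$
Summing and using $\Phi_k\ge0$ yields $\mathbb ET(\varepsilon)\le2(\Phi_0+Ak_1)/(\gamma\rho(\varepsilon))$. ∎

### A.5. Proofs of Lemma 2 and Proposition 2

*Lemma 2.* On each arm, the walk moves to the neighbour of largest or smallest rank. At $v_i$ in a triple these are the first detour vertex and $v_{i-1}$. At $v_{i+2}$ they are $v_{i+3}$ and $v_{i+1}$. All other interior vertices have two neighbours.

Define $W$ by $W(v_0)=0$ and the following outward increments, where $j$ counts the loops already passed:

* $3^j$ on each edge outside the loops;
* $3^j$ on each of the six edges of the next detour;
* $3^{j+1}$ on each of the two edges of its triple.

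Both routes around a loop add $6\cdot3^j$, so $W$ is well defined.

At every vertex other than the centre and the ends, the two possible moves change $W$ by opposite amounts. At the centre, both increase it by one. Thus the walk stopped at the ends satisfies $\mathbb EW(X_t)\le t$. Since $W\ge0$ everywhere and $W\ge3^n$ at the ends, Markov's inequality with $t=2^n$ proves the lemma. ∎

*Proposition 2.* The last three assertions hold because the bumps do not overlap and have zero gradient at lattice points.

Let $\bar\xi_k$ be the sample mean. For $z\in\mathbb Z^p\setminus\Gamma$ we have $F_k(\varepsilon z)\ge G(0)$. For $v\in\Gamma$,
$$F_k(\varepsilon v)=G(0)-\eta\varepsilon^2\Big(1+\frac{\bar\xi_kh(v)}{2H}\Big)<G(0).$$
So no lattice point outside $\varepsilon\Gamma$ is accepted. By admissibility, the first $m$ iterations fail.

At step-length $\varepsilon$ and away from the ends, the iteration moves to the highest neighbour if $\bar\xi_k>0$ and to the lowest if $\bar\xi_k<0$. In either case it succeeds. Whatever $N_k$ is, each sign has conditional probability $\frac12$. Lemma 2 now gives (4). ∎

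### A.6. Proof of Theorem 3

(i) Let $L=\lfloor R/(10\varepsilon)\rfloor$ and $\mathbf 1=(1,\dots,1)$. The first arm begins with $0,e_1,e_1+e_2,\dots,\mathbf 1$. It continues along a Hamiltonian path of the grid $\mathbf 1+10\{0,\dots,L-1\}^p$ that starts at $\mathbf 1$, with each grid edge divided into ten unit steps.

On each of the $n=L^p-1$ grid edges, say from $y$ to $y+10d$, choose $e\in\{e_1,\dots,e_p\}$ orthogonal to $d$. Join $y+4d$ to $y+6d$ by the detour
$$y+4d+e,\quad y+4d+2e,\quad y+5d+2e,\quad y+6d+2e,\quad y+6d+e.$$
The second arm is the negative of the first.

We check that there are no extra adjacencies.

* If two points on the divided grid edges are adjacent, one is interior to such an edge and the other is its neighbour on that edge.
* A neighbour of a detour point lies between $3$ and $7$ units from $y$ along $d$, and within $3$ units of $y$ in every other coordinate. The only points of $\Gamma$ in this region belong to the same grid edge or its detour.
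* The initial path is monotone. Its points before $\mathbf 1$ have a zero coordinate, while all later points are at least $\mathbf 1$ coordinatewise. So it meets the rest of the arm only at $\mathbf 1$.
* Apart from the centre, the first coordinate is at least $1$ on one arm and at most $-1$ on the other.

The only nonzero points of $\Gamma$ on the axes are $\pm e_1$, so $\Gamma$ is admissible. Its coordinates are at most $10L$ in absolute value, so $\varepsilon\Gamma\subset[-R,R]^p$.

Take $\eta=\min\{M/80,\sigma\}$ and
$$G(x)=\eta\varepsilon^2\sin(2\pi x_1/\varepsilon)+\eta\operatorname{dist}(x,[-R,R]^p)^2.$$
Then $\nabla f$ has Lipschitz constant at most $(4\pi^2+2+36)\eta\le M$. Also $F$ is coercive, and $\|\nabla F\|=2\pi\eta\varepsilon$ on $\varepsilon\Gamma$. Apply Proposition 2.

(ii) We use Evdokimov's theorem [7] (see also [1]): for an absolute constant $\lambda_0>0$ and all $s\ge2$, the cube $\{0,1\}^s$ contains an induced cycle with at least $\lambda_02^s$ vertices.

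For large $p$, it follows that $\{0,1\}^{p-2}$ contains an induced path with $8n+1$ vertices, where $n\ge\lambda2^p$. Reflect the cube so that the middle vertex is $0$, and append the coordinates $00$.

On each half $v_0,\dots,v_{4n}$, use the triples starting at $i=1,5,\dots,4n-3$, with detours
$$(v_i,10),\quad(v_i,11),\quad(v_{i+1},11),\quad(v_{i+2},11),\quad(v_{i+2},10).$$
The product of the path with $\{00,10,11\}$ is an induced grid with three rows. In it, consecutive detours are separated by a column. The resulting necklace in $\{0,1\}^p$ is therefore admissible.

Take $G(x)=\frac12\|x-\frac\varepsilon2\mathbf 1\|^2$ and $\eta=\delta/36$. On $\varepsilon\mathbb Z^p$, the function $G$ is minimized exactly on $\varepsilon\{0,1\}^p$, where $\|\nabla G\|=\varepsilon\sqrt p/2$. Apply Proposition 2. ∎

### A.7. Proofs of Theorems 4 and 5

Consider (5) with $\rho(\varepsilon)\le r$ and $2r<\omega\varepsilon^2$. The function $F$ is bounded below and $|f-F|\le a$. The gradient of $f$ has Lipschitz constant at most
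$$66\omega+a+7(r/\varepsilon)^2+4800\,r/\varepsilon^2.\tag{6}$$
Since $\Lambda'\ge0$, we have $\partial_1F\ge2\pi\omega\varepsilon$ on $\varepsilon\mathbb Z^p$.

Write a lattice point as $\varepsilon(u,w,z,\dots)$. Call it *regular* if $(u,w)\in\Sigma$ and $2u-\frac32z\ge2-B$. Call iteration $k$ *calm* if $|\bar\xi_k|\le\omega\Delta_k/2$.

**Step 1: a calm iteration at a regular point with $\Delta_k=\varepsilon$.** The function $\Lambda$ is linear at all candidates. A move that leaves $\Sigma$ raises $F_k$, by at least $\omega\varepsilon^2-2r$ along $\pm e_1$ and at least $\omega\varepsilon^2/2$ along $\pm e_2$. The only moves that can lower $F_k$ are the following.

| Move | Change in $F_k$ |
|---|---|
| $+e_3$ | $-\frac32r$ |
| forward within a segment | $-2r$ |
| rung from segment $j$ to $j+1$ | $200r+\zeta$ |
| the same rung backward | $-200r-\zeta$ |

Here $\zeta=(-1)^j\bar\xi_k\sin\varepsilon$. The move $+e_3$ passes the test, so the iteration succeeds with the best move in this list.

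**Step 2: longer steps.** Suppose that $r=\rho(\varepsilon)=c\varepsilon^q$ with $q\ge2$. Consider a calm iteration with $\Delta_k=t\varepsilon$, either at a regular point with $t=2$ or at the origin with any integer $t\ge2$. We have $\rho(t\varepsilon)\ge2tr$, so the iteration fails if every change in $F_k$ is at least $-2tr$.

The function $\Lambda$ lies above the identity and agrees with it at the current point. This gives the following bounds.

* Along $\pm e_3$ the change is at least $-\frac32tr$, and along $\pm e_i$ with $i\ge4$ it is zero.
* Along $\pm e_2$ the candidate is off $\Sigma$, and the quadratic term rises by at least $\omega\Delta_k^2/2$. This covers the noise, which is at most $|\bar\xi_k|\Delta_k$.
* Along $\pm e_1$, a candidate off $\Sigma$ gives at least $-2tr$. A candidate on $\Sigma$ with $t=2$ lies in the same segment and gives at least $-4r$. A candidate on $\Sigma$ polled from the origin has $u=t$ and $s\le t$, and gives at least $2tr-4tr$.

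Hence the iteration fails.

**Step 3: the ideal walk.** Consider the walk on $\Sigma\times\mathbb Z$ that starts at the origin and always takes the best move listed in Step 1. Let it be driven by independent sample means of sizes at most
$$N^*=\big(a\varepsilon/(3000r)\big)^2.$$
A mean $\bar\xi$ of size $N$ is symmetric, with variance $v=a^2/(3N)$ and fourth moment at most $3v^2$. The Paley–Zygmund inequality gives $P(\bar\xi^2>v/16)\ge\frac14$. Since $\sin\varepsilon\ge\varepsilon/2$, it follows that $P(\zeta<-203r)\ge\frac18$.

On this event, a walk at the end of a segment crosses the rung, and a walk at the start of the next segment moves forward. At interior points of a segment, and at the origin, it always moves forward. The move $+e_3$ is taken only at the end of a segment.

From the end of segment $j$, the walk thus makes repeated attempts of one or two moves. Each attempt enters the interior of segment $j+1$ with conditional probability at least $1/64$. Otherwise it leaves the walk at the end of segment $j$, having used at most one move $+e_3$.

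The numbers of such moves at successive ends can therefore be dominated by independent geometric variables $g_0,g_1,\dots$ of mean $63$. At all times,
$$2u-\tfrac32z\ \ge\ \inf_{j\ge0}\Big(100j-\tfrac32(g_0+\dots+g_j)\Big).$$
Since $\frac32\cdot63<100$, this infimum is almost surely finite by the strong law of large numbers. Fix $B\ge2$ so that it is at least $2-B$ with probability $7/8$ or more. With that probability, the ideal walk is always regular.

**Proof of Theorem 4.** Set
$$r=c\varepsilon^q,\quad\omega=\frac M{100},\quad a=\min\Big\{\sigma,\ \frac\omega8,\ \omega\sqrt{\beta_2/40}\Big\},\quad c_2=\frac12\Big(\frac a{3000c}\Big)^2.$$
Since $q>2$, for small $\varepsilon$ we have $2r<\omega\varepsilon^2$, the quantity (6) is at most $M$, and $F(0)-F_*\le1$.

Consider the pattern in which the first $m$ iterations fail, after which successes at step-length $\varepsilon$ alternate with failures at $2\varepsilon$. It determines deterministic step-lengths $\hat\Delta_k$ and sample sizes $\hat N_k$. Realize the sample of iteration $k$ as the beginning of its own infinite sequence of observations. Let $\bar\xi_k$ be the mean of the first $\hat N_k$ terms.

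For $k\le2$, the inequality $|\bar\xi_k|\le\omega\hat\Delta_k/2$ holds surely, because $a\le\omega/8$. For $k\ge3$ we have $\hat N_k\hat\Delta_k^2\ge b_{k-1}\ge\beta_2\log(k-1)$, so Hoeffding's inequality gives
$$P\big(|\bar\xi_k|>\omega\hat\Delta_k/2\big)\le2\exp\Big(-\frac{\hat N_k\hat\Delta_k^2\omega^2}{8a^2}\Big)\le\frac2{(k-1)^5}.$$
These probabilities sum to less than $1/8$.

For $k<K:=K(c_2\varepsilon^{4-2q})$ and small $\varepsilon$, we have $\hat N_k\le\max\{N_0,N^*/2+1\}\le N^*$. Drive the ideal walk by the means at the indices $k<K$ with $\hat\Delta_k=\varepsilon$, and afterwards by samples of size one.

With probability at least $3/4$, all iterations of the pattern are calm and the ideal walk is always regular. On this event, Steps 1 and 2 show by induction that the algorithm follows the pattern and the ideal walk for $k<K$. The theorem follows with $c_1=2\pi\omega$. ∎

**Proof of Theorem 5.** Take $\varepsilon=1$, $r=\rho(1)+1$, $a=3000r\sqrt{N_0}$ and $\omega=2a$. Then $N^*=N_0$, and every iteration with $\Delta_k=1$ is calm. As long as all iterations succeed, $\Delta_k=1$ and $N_k=N_0$.

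By Steps 1 and 3, with probability at least $7/8$ the algorithm follows the ideal walk forever. On this event $\|\nabla F(x_k)\|\ge2\pi\omega$ for all $k$. ∎
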